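\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{A short analysis of the free cumulant algorithm\\ for sparse random Pauli Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Hamiltonians are a natural testing ground for quantum advantage. Ding, King and Schuster recently gave a classical algorithm for the spectral amplitude, partition function, thermal expectation values and correlation functions of a sum of $m$ random Pauli strings on $n$ qubits. It reaches accuracy $\varepsilon$, on all but an inverse-polynomial fraction $\delta$ of instances, in time $(1/\varepsilon)^{2+o(1)}(n/\delta)\poly(t,\beta)$. This holds when $\Omega(n^3)\le m\le\poly(n)$ and the time $t$, the inverse temperature $\beta$ and $\log(1/\varepsilon)$ are all $o(n/\log n)$. Here, we give a short, self-contained proof of their theorem. Its combinatorial core previously rested on the split decomposition of circle graphs, and we derive it from a rank bound over $\mathbb{F}_2$ and a one-step counting inequality. All of the observables then follow from one moment estimate and one perturbation estimate. The same proof improves the factor $1/\delta$ to $\delta^{-\alpha}$ for any fixed $\alpha>0$.
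\end{abstract}

\section{Introduction}

Whether quantum computers help with typical many-body problems, as opposed to specially designed ones, is known in very few cases. Several recent works approach this question by designing classical algorithms for random models, including the Sachdev--Ye--Kitaev model \cite{zlokapa,sz} and random circuits \cite{lqvz}. A particularly sharp answer is available for the sparse Pauli model of Chen et al.~\cite{chen},
\begin{equation}\label{eq:H}
H=\frac1{\sqrt m}\sum_{i=1}^m J_iP_i ,
\end{equation}
where the strings $P_i\in\{\I,X,Y,Z\}^{\otimes n}$ and the signs $J_i=\pm1$ are independent and uniform. Ding, King and Schuster \cite{dks} showed that a few free cumulants of $H$ predict its behavior up to nearly linear times and inverse temperatures. Their runtime is essentially quadratic in the inverse accuracy, like that of repeated measurement on a quantum computer.

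Their algorithm is simple, but its analysis is long. The exponent $2$ requires a sharp count of certain words, which they obtain from the structure theory of circle graphs, two further inductions, and a comparison between block sizes. Their proof also uses hypercontractivity to control the failure probability and operator-valued free probability to treat thermal expectation values. We know of no other proof.

In this work, we prove the same theorem without these tools. The main new step is a direct count of the words, one letter at a time. From free probability we use only the moment--cumulant formula.

\section{Main results}

We first recall the observables and then state the theorem. The next section outlines the proof, and the Appendices give it in full.

\subsection{Observables of the sparse Pauli model}

Chen et al.~\cite{chen} proved that for sufficiently large polynomial $m$ the spectrum of $H$ is close to a semicircle, and deduced that its low-energy states are easy to prepare quantumly. The classical task is to resolve how a given instance deviates from this limit.

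Write $\tau=2^{-n}\Tr$, $A(t)=e^{iHt}Ae^{-iHt}$ and $\rho_\beta=e^{-\beta H}/\Tr e^{-\beta H}$. Following \cite{dks}, we consider:
\begin{enumerate}
\item the spectral amplitude $\tau(e^{-iHt})$;
\item the partition function $\Tr e^{-\beta H}$;
\item the thermal expectation value $\Tr(P_i\rho_\beta)$, for a fixed index $i$;
\item the time-ordered correlator (TOC) $\Tr(A(t)A\rho_\beta)$;
\item the out-of-time-order correlator (OTOC) $\Tr(A(t)BA(t)B\rho_\beta)$.
\end{enumerate}
Here $A$ and $B$ are Pauli strings fixed independently of $H$. Accuracy is relative for the partition function and additive otherwise. As in \cite{dks}, exact arithmetic has unit cost and an operation on Pauli strings costs $\Os(n)$.

\subsection{Classical simulation}

\begin{theorem}[Classical algorithm for the sparse Pauli model]\label{thm:main}
Fix $d\ge1$ and $\alpha>0$. There is $\gamma>0$ such that the following holds for all large $n$. Let $2n\le m\le n^d$, $n^{-d}\le\delta<1$, $0<\varepsilon<1$ and $t,\beta\ge0$ satisfy
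\begin{equation}\label{eq:window}
t+\beta+\log(n/\varepsilon)\le\gamma\min\{m^{1/3},\,n/\log n\}.
\end{equation}
Then a deterministic classical algorithm computes observables 1--5 to accuracy $\varepsilon$, with probability at least $1-\delta$ over $H$, in time
\begin{equation}\label{eq:time}
\Os\big(n\,\delta^{-\alpha}\,g\,(1/\varepsilon)^{2+\Os(1/\log m)}\big),\qquad g=(1+t+\beta)^5 .
\end{equation}
\end{theorem}

If $m=\Omega(n^3)$ and $t,\beta,\log(1/\varepsilon)=o(n/\log n)$, then \eqref{eq:window} holds for large $n$. The case $\alpha=1$ therefore contains the main theorem of Ding, King and Schuster \cite[Theorem~1]{dks}. They also list sharper polynomial factors for the individual observables. We recover these in Appendix~\ref{app:degrees}; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Observable & Factor $g$ in \eqref{eq:time}\\
\midrule
Spectral amplitude & $1$\\
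Partition function & $(1+\beta)^2$\\
Thermal expectation value & $(1+\beta)^5$\\
TOC and OTOC ($A,B$ distinct and not $\I$) & $(1+\beta)^3(1+\beta+t)^2$\\
\bottomrule
\end{tabular}
\caption{Factors for a single observable, under the hypotheses of Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

\section{Our proof}

\subsection{From free cumulants to words}

Call a word \emph{even} if each letter occurs an even number of times. For distinct letters $i,j$, let $\inv_{ij}(w)$ be the number of pairs of positions of $w$ in which a $j$ precedes an $i$. An even word is \emph{balanced} if every $\inv_{ij}(w)$ is even.

Expanding the $p$-th power of a free cumulant of order $k$ gives a sum over words of length $pk$ in the indices of the Pauli terms. Up to a negligible error, the words that survive averaging are balanced and use each of their letters at least four times. The decay of the cumulants thus comes down to the following count, which is equivalent to the bound on even-parity crossing partitions in \cite{dks}.

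\begin{lemma}[Counting balanced words]\label{lem:count}
There is an absolute constant $C$ such that at most $C^NN^{N-2b}$ balanced words of length $N$ on the alphabet $[b]$ contain every letter at least four times.
\end{lemma}

In other words, every letter saves a factor $N^2$. To see why, place the letters one at a time, and give each position a \emph{type} that records the parities of the placed letters up to that position. Balance says that the types at the positions of the next letter sum to zero. Each coordinate of the type changes only a few times along the word, so every set of distinct types has large rank. Such a set contains only $\Os(N^2)$ quadruples with a given sum, out of a possible $N^4$.

The one obstacle is that many positions may share a type. A letter that exploits this usually splits those positions into two large groups, and this cannot happen often. A weight on partial words makes the tradeoff precise.

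\subsection{Classical algorithm}

All five observables reduce to the trace of a product of four exponentials, with at most one further Pauli operator inserted. The algorithm is that of \cite{dks}, arranged so that it handles this trace directly:
\begin{enumerate}
\item Compute the joint moments of order at most $\ell$ by multiplying out Pauli strings.
\item Convert them to free cumulants.
\item Build the Fock space operators that have these cumulants, and apply Taylor polynomials of their exponentials to the vacuum.
\end{enumerate}
A thermal expectation value changes only the vector against which the result is read out. The lower bound on the partition function, which we need in order to divide by it, comes from our general error estimate at $\ell=2$.

\subsection{Relation to earlier work}

We take the overall plan from \cite{dks}. This includes loop-freeness, colors, the coefficient $\chi$ and the statement of Lemma~\ref{lem:chi}, the reduction of second moments to balanced words, and the comparison of Fock space evolutions. That paper also uses prefix parities and Fourier inversion, in order to compare large blocks with blocks of size four.

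The Fock space model is due to Voiculescu \cite{voiculescu}; see \cite[Lecture~21]{ns}. Splitting a set of large rank into independent sets is a classical device in the theory of Sidon sets \cite{horn,mm}. Charging a split to its smaller part is familiar from partition refinement \cite{hopcroft}. Our exponential moment bound specializes an argument of Bandeira et al.~\cite{bknpw}, whose result is used in \cite{dks} for the same purpose.

Our contributions are the proof of Lemma~\ref{lem:count}, its use for all fixed moments at once, a short proof of Lemma~\ref{lem:chi}, and the common treatment of the observables.

\section{Discussion}

The restriction involving $m^{1/3}$ in \eqref{eq:window} has a plain origin. Each new letter in a word offers about $m/N$ choices of label and saves $N^2$ choices of position, so our bound is dominated by the words with the most letters when $m\ge N^3$. Ding, King and Schuster conjecture a stronger count, in which a letter of multiplicity $r$ saves $N^{r/2}$. We do not prove this conjecture. We also do not treat their separate results on the spiked model and on fast matrix multiplication.

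\subsection*{AI disclosure}
The proofs and text of this paper were produced by an AI system.

\appendix
\bigskip\bigskip
\noindent\textbf{\LARGE Appendices}

\part{Computing the observables}

Appendix~\ref{app:prelim} fixes notation. Appendices~\ref{app:loop} and~\ref{app:conc} bound the free cumulants, Appendix~\ref{app:fock} bounds the effect of discarding them, and Appendix~\ref{app:alg} proves Theorem~\ref{thm:main}. Lemmas~\ref{lem:count} and~\ref{lem:exp} are proved in Part~\ref{part:tech}.

\section{Preliminaries}\label{app:prelim}

Throughout, $n$ is large. The constant $C$ may depend on $d$ and $\alpha$, and may change from line to line. For Pauli strings, $\langle P,Q\rangle=\pm1$ is defined by $PQ=\langle P,Q\rangle QP$. It is multiplicative in each argument.

\paragraph{Free cumulants.}
Let $\varphi$ be a unital linear functional on an algebra, and let $NC(k)$ be the set of non-crossing partitions of $[k]$. The free cumulants are the multilinear functionals defined by either of the equivalent formulas
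\begin{equation}\label{eq:mc}
\varphi(Y_1\cdots Y_k)=\sum_{\pi\in NC(k)}\prod_{V\in\pi}\kappa[(Y_x)_{x\in V}],
\qquad
\kappa[Y_1,\dots,Y_k]=\sum_{\pi\in NC(k)}\mu(\pi)\prod_{V\in\pi}\varphi\Big(\prod_{x\in V}Y_x\Big).
\end{equation}
Each block is read in increasing order, and $\mu(\pi)=\mu_{NC}(\pi,1_k)$ is the M\"obius function. Both $|NC(k)|$ and $|\mu(\pi)|$ are at most $4^k$ \cite[Lectures~9--11]{ns}. For matrices we take $\varphi=\tau$.

\paragraph{A common form for the observables.}
After replacing $\delta$ by $\delta/5$ and increasing $d$, we may treat one observable at a time. We set $\beta=0$ for observable~1 and $t=0$ for observables~2 and~3. By symmetry, we take $i=1$ in observable~3.

The \emph{colors} are the at most four Pauli strings proportional to $\I,A,B,AB$. For a color $c$, put $H_c=cHc=m^{-1/2}\sum_iJ_i\langle c,P_i\rangle P_i$. We will approximate traces of the form
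\begin{equation}\label{eq:F}
F=\tau\big(U\,e^{z_1H_{c_1}}\cdots e^{z_4H_{c_4}}\big),\qquad U\in\{\I,P_1\},
\end{equation}
where $\sum_j|\operatorname{Re}z_j|=\beta$ and $\sum_j|z_j|\le\Lambda:=1+\beta+4t$.

The spectral amplitude and $\zeta:=\tau(e^{-\beta H})$ have this form. Observables 3--5 equal $\pm F/\zeta$ with a known sign. For observable~3, take $U=P_1$ and the single exponential $e^{-\beta H}$. The numerators of the TOC and OTOC are
\[
\tau\big(e^{(it-\beta)H}e^{-itH_A}\big)\quad\text{and}\quad
\langle A,B\rangle\,\tau\big(e^{(it-\beta)H}e^{-itH_A}e^{itH_{AB}}e^{-itH_B}\big).
\]
These three observables are expectations of unitaries, so $|F|\le\zeta$. It therefore suffices to compute every trace \eqref{eq:F}, including $\zeta$ itself, with error at most $\varepsilon\zeta/4$.

\paragraph{Parameters.}
Fix an even integer $p\ge\max\{12d,2/\alpha\}$, so that $\delta^{-1/p}\le m^{1/12}$. Put
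\[
M=\lceil C_0(\Lambda+\log(n/\varepsilon))\rceil,\qquad L=4M+2 .
\]
Taking $C_0$ large and then $\gamma$ small, we have
\begin{equation}\label{eq:par}
36\cdot2^{-M}e^{16\Lambda}/\delta\le\varepsilon/n^2,\qquad
(pL)^3\le m,\qquad (m+1)^{pL}\le2^n .
\end{equation}
In particular, $2\Lambda\le L\le\min\{m^{1/3},n\}$.

\section{The loop-free regime}\label{app:loop}

For $w\in[m]^k$, write $P_w=P_{w_1}\cdots P_{w_k}$. If $w$ is even, sorting its letters gives
\begin{equation}\label{eq:sigma}
P_w=\sigma(w)\I,\qquad\sigma(w)=\prod_{i<j}\langle P_i,P_j\rangle^{\inv_{ij}(w)} .
\end{equation}
Let $\Es$ be the \emph{loop-free event} that $\tau(P_w)=0$ for every word of length at most $L$ that is not even. It fails only if some nonempty set of at most $L$ terms has product proportional to $\I$. Hence it fails with probability at most $(m+1)^L4^{-n}\le2^{-n}$.

\begin{lemma}[Commutation signs are nearly independent]\label{lem:bias}
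For any nonempty set $G$ of two-element subsets of $[m]$ and any fixed Pauli strings $Q_i$,
\[
\Big|\E\prod_{\{i,j\}\in G}\langle P_i,P_j\rangle\prod_i\langle Q_i,P_i\rangle\Big|\le4^{-n}.
\]
\end{lemma}
\begin{proof}
Pick $\{i,j\}\in G$. The factors involving $P_i$ multiply to $\langle P_i,R\rangle$, where $R$ is independent of $P_i$. The average over $P_i$ vanishes unless $R\propto\I$. This has probability $4^{-n}$, because $R$ contains the factor $P_j$ exactly once.
\end{proof}

Let $\chi(w)=\kappa[J_{w_1},\dots,J_{w_k}]$ be the free cumulant of the commuting signs, with $\varphi=\E$. By \eqref{eq:mc}, it is the sum of $\mu(\pi)$ over those $\pi\in NC(k)$ for which every subword $w|_V$, $V\in\pi$, is even. Thus $|\chi(w)|\le16^k$, and $\chi(w)=0$ unless $w$ is even.

For such a $\pi$, removing interval blocks one at a time shows that $\prod_V\tau(P_{w|_V})=\sigma(w)$. For any other $\pi$ this product vanishes on $\Es$, provided $k\le L$. By multilinearity, on $\Es$ and for $k\le L$,
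\begin{equation}\label{eq:kappa}
\kappa[H_{c_1},\dots,H_{c_k}]=m^{-k/2}\sum_{w\in[m]^k\text{ even}}\chi(w)\,\sigma(w)\prod_{x=1}^k\langle c_x,P_{w_x}\rangle .
\end{equation}
To obtain $\kappa[P_1,H_{c_2},\dots,H_{c_k}]$, take $c_1=\I$, keep only the words with $w_1=1$, and multiply by $J_1\sqrt m$. In particular, on $\Es$ the cumulants of odd order at most $L$ vanish, and $\kappa[H_c,H_c]=1$.

\begin{lemma}[Vanishing of $\chi$]\label{lem:chi}
Let $w$ be an even word of length $k>2$. If some letter occurs exactly twice, and the subword between its two occurrences is even, then $\chi(w)=0$.
\end{lemma}
\begin{proof}
We use induction on $k$. By \eqref{eq:mc}, $1=\sum_\pi\prod_{V\in\pi}\chi(w|_V)$. In a nonzero term every $w|_V$ is even, so the two occurrences lie in one block $V_0$, and every other block lies entirely between them or entirely outside them.

The terms with $|V_0|=2$ sum to the product of the sign moments of the inner and outer subwords, which is $1$. If $2<|V_0|<k$, then $w|_{V_0}$ again satisfies the hypothesis, and the term vanishes by induction. The only term left is $\chi(w)$. Hence $1=1+\chi(w)$.
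\end{proof}

\section{Concentration of free cumulants}\label{app:conc}

A \emph{correction of order $k\ge2$} is a cumulant $\kappa[H_{c_1},\dots,H_{c_k}]$ or $\kappa[P_1,H_{c_2},\dots,H_{c_k}]$, other than a variance $\kappa[H_c,H_c]$. There are at most $5^k$ of them. Let $\Ks_\ell$ be the sum of the absolute values of all corrections of orders $\ell<k\le L$.

\begin{proposition}[Decay of the corrections]\label{prop:decay}
There is a constant $C_1$ such that, for each even $0\le\ell<L$,
\begin{equation}\label{eq:decay}
\Pr(\Es\text{ holds and }\Ks_\ell>\eta_\ell)\le\frac\delta8,
\qquad\text{where }\ \eta_\ell:=\delta^{-1/p}\Big(\frac{C_1(\ell+2)}m\Big)^{(\ell+2)/4}.
\end{equation}
\end{proposition}
\begin{proof}
Fix a correction of even order $k\le L$. Let $\tilde\kappa$ be the expression for it given by \eqref{eq:kappa}, which is real and is defined also outside $\Es$. We claim that
\begin{equation}\label{eq:Lp}
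(\E\tilde\kappa^p)^{1/p}\le(Ck/m)^{k/4}.
\end{equation}
For $k=2$, $\tilde\kappa$ is either $\pm m^{-1/2}$ or an average $m^{-1}\sum_i\langle c_1c_2,P_i\rangle$ of independent uniform signs. Khintchine's inequality gives the claim.

Let $k\ge4$ and $N=pk$. Put $\nu=p/2$ if the first argument of the cumulant is $P_1$, and $\nu=0$ otherwise. Expand $\tilde\kappa^p$ and concatenate the $p$ even words into one word $u$ of length $N$. There are at most $m^{N-2\nu}$ terms. Each is $\sigma(u)$, times color signs, times a deterministic coefficient of size at most $16^Nm^{\nu-N/2}$. By \eqref{eq:sigma}, Lemma~\ref{lem:bias} and \eqref{eq:par}, the unbalanced words contribute at most $16^Nm^{N/2}4^{-n}\le16^Nm^{-N}$ to the expectation.

Suppose that $u$ is balanced and that a letter $i$ occurs in it exactly twice. Both occurrences lie in the same constituent word $w$. The number of $j$'s between them has the parity of $\inv_{ij}(u)$, so it is even. Lemma~\ref{lem:chi} then gives $\chi(w)=0$.

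Hence each letter of a contributing balanced word occurs at least four times. If $\nu=0$, there are at most $N/4$ letters. If $\nu=p/2$, the letter $1$ occurs at least $2p$ times, and there are at most $N/4-\nu$ others. Using Lemma~\ref{lem:count}, $\binom mb\le e^N(m/N)^b$ and $N^3\le m$, the number of these words is at most
\[
\sum_{b\le N/4-\nu}\binom mb C^NN^{N-2b}\le C^NN^N\Big(\frac m{N^3}\Big)^{N/4-\nu}.
\]
Their contribution is at most $C^NN^{3\nu}(N/m)^{N/4}$. Since $p$ is fixed, \eqref{eq:Lp} follows.

Now sum \eqref{eq:Lp} over the corrections of even order $k\ge\ell+2$ using Minkowski's inequality. The factor $5^k$ is absorbed into $C$, and the series decreases geometrically because $k\le m^{1/3}$. Markov's inequality for the $p$-th power gives \eqref{eq:decay}.
\end{proof}

\section{Fock space representation and truncation error}\label{app:fock}

Consider the Hilbert space with an orthonormal basis $\ket{\mathbf e}$ indexed by finite words of colors, including the empty word $\varnothing$. Let $a_c^\dagger$ prepend the color $c$. Let $a_{\mathbf e}$ delete the prefix $\mathbf e$, giving zero if that prefix is absent. These operators have norm one, and $S_c=a_c^\dagger+a_c$ is self-adjoint.

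Write $H_{\mathbf e}$ for the list $H_{e_1},H_{e_2},\dots$. For even $0\le\ell\le L$, define
\[
T_{c,\ell}=S_c+\sum_{\substack{1\le|\mathbf e|<\ell\\ \mathbf e\ne c}}\kappa[H_c,H_{\mathbf e}]\,a_{\mathbf e},
\qquad
\bra{\xi_\ell}=\begin{cases}\bra\varnothing,&U=\I,\\[2pt]
\sum_{1\le|\mathbf e|<\ell}\kappa[P_1,H_{\mathbf e}]\bra{\mathbf e},&U=P_1.\end{cases}
\]

\begin{lemma}[Moment matching]\label{lem:match}
On $\Es$, for any $k<L$ and any colors $c_1,\dots,c_k$,
\[
\tau(UH_{c_1}\cdots H_{c_k})=\bra{\xi_L}T_{c_1,L}\cdots T_{c_k,L}\ket\varnothing .
\]
\end{lemma}
\begin{proof}
Expand the right side and let the factors act from right to left. The current word lists the colors of the \emph{open} positions. At position $x$, either $a^\dagger_{c_x}$ opens $x$, or $x$ and a nonempty initial segment of the list are closed as a block. The weight of the second move is the cumulant of that block. At the end, $\bra{\xi_L}$ either requires the list to be empty or closes all of it in one block with $P_1$.

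These histories are in bijection with the non-crossing partitions without singletons. Indeed, a position is opened unless it is the leftmost of its block, and the absence of crossings says exactly that the rest of the block heads the list when its leftmost position is reached. Singletons have cumulant zero, so \eqref{eq:mc} gives the result.
\end{proof}

For a trace $F$ as in \eqref{eq:F}, put
\[
F_\ell=\bra{\xi_\ell}e^{z_1T_{c_1,\ell}}\cdots e^{z_4T_{c_4,\ell}}\ket\varnothing .
\]
Let $\hat F_\ell$ be the same expression with each exponential replaced by its Taylor polynomial of degree $M$. The algorithm computes $\hat F_\ell$. To control the Taylor remainder for $H$ itself we use the following bound, proved in Appendix~\ref{app:exp}.

\begin{lemma}[Exponential moment]\label{lem:exp}
For each $0\le\theta\le m^{1/3}$, with probability at least $1-\delta/4$ we have $\tau(e^{\theta|H|})\le32e^{8\theta}/\delta$.
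\end{lemma}

\begin{lemma}[Truncation error]\label{lem:trunc}
Suppose that $\Es$ holds, that $\Lambda\Ks_0\le1$, and that the bound of Lemma~\ref{lem:exp} holds at $\theta=2\Lambda$. Then for every even $\ell\le L$,
\[
\max\{|F-F_\ell|,\,|F-\hat F_\ell|\}\le9\Lambda\Ks_\ell\,e^{2\beta}+\varepsilon/n^2 .
\]
\end{lemma}
\begin{proof}
We follow the chain $F\to\hat F_L\to F_L\to F_\ell\to\hat F_\ell$. Since $\|T_{c,\ell}-S_c\|\le\Ks_0\le1$, we have $\|T_{c,\ell}\|\le3$. Also $\|\xi_\ell\|\le1$.

\emph{Taylor remainders.} By Lemma~\ref{lem:match}, $\hat F_L$ is the result of replacing each exponential in $F$ by its Taylor polynomial. Every omitted term has total degree $k>M$, and H\"older's inequality gives $|\tau(UH_{e_1}\cdots H_{e_k})|\le\tau(|H|^k)$. Therefore
\[
|F-\hat F_L|\le\sum_{k>M}\frac{\Lambda^k}{k!}\tau(|H|^k)\le2^{-M}\tau(e^{2\Lambda|H|}).
\]
In the same way, $|F_L-\hat F_L|$ and $|F_\ell-\hat F_\ell|$ are each at most $2^{-M}e^{6\Lambda}$. By \eqref{eq:par}, the three errors total at most $\varepsilon/n^2$.

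\emph{Cumulant truncation.} The Lie product formula gives $\|e^{zT_{c,\ell}}\|\le e^{2|\operatorname{Re}z|+|z|\Ks_0}$ at every cutoff. Both $\|T_{c,L}-T_{c,\ell}\|$ and $\|\xi_L-\xi_\ell\|$ are at most $\Ks_\ell$. Replace the five factors of $F_L$ one at a time, using Duhamel's formula
\[
e^{zT}-e^{zT'}=z\int_0^1e^{(1-s)zT}(T-T')e^{szT'}\,ds .
\]
This gives $|F_L-F_\ell|\le(1+\Lambda)\Ks_\ell\,e^{2\beta+\Lambda\Ks_0}\le9\Lambda\Ks_\ell\,e^{2\beta}$.
\end{proof}

\section{The full algorithm}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large constant $C_2$, put
\[
\eta=\frac{\varepsilon}{C_2\Lambda(1+\beta)^{3/2}}\ge\frac{\varepsilon}{C_2m^{5/6}} .
\]
Let $\ell\ge0$ be the least even integer with $\eta_\ell\le\eta$. For even $j<L$ we have $\eta_j\le m^{1/12-(j+2)/8}$, so $\ell$ exists and
\begin{equation}\label{eq:ell}
\ell\le8+8\log(1/\varepsilon)/\log m<L .
\end{equation}
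The algorithm returns $\hat F_\ell$ as its estimate of $F$.

\paragraph{Approximation.}
Apply Proposition~\ref{prop:decay} at the cutoffs $0$, $2$ and $\ell$, and Lemma~\ref{lem:exp} at $\theta=2\Lambda$. Except with probability $2^{-n}+3\delta/8+\delta/4\le\delta$, the event $\Es$ and the exponential moment bound hold, and
\[
\Ks_0=\Os(m^{-5/12}),\qquad\Ks_2=\Os(m^{-11/12}),\qquad\Ks_\ell\le\eta .
\]
Since $\Lambda\le m^{1/3}$, both $\Lambda\Ks_0$ and $\Lambda^{5/2}\Ks_2$ are $o(1)$. In particular, Lemma~\ref{lem:trunc} applies.

Apply it first to $F=\zeta$ with cutoff $2$. On words that use only the color $\I$, the operator $T_{\I,2}$ acts as $S_\I$, whose vacuum moments are those of the semicircle law. Hence
\[
\zeta=\frac1{2\pi}\int_{-2}^2e^{-\beta x}\sqrt{4-x^2}\,dx+o\big(\Lambda^{-3/2}e^{2\beta}\big)\ge\frac{e^{2\beta}}{C(1+\beta)^{3/2}},
\]
where the last step restricts the integral to $x\le-2+1/(1+\beta)$. Jensen's inequality also gives $\zeta\ge1$.

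Now apply the lemma to any $F$ with cutoff $\ell$. For $C_2$ large enough,
\[
|F-\hat F_\ell|/\zeta\le C\Lambda(1+\beta)^{3/2}\eta+\varepsilon/n^2\le\varepsilon/4,
\]
which is the accuracy required in Appendix~\ref{app:prelim}.

\paragraph{Running time.}
If $\ell=0$, no cumulants are needed. Otherwise, put $q=\ell/2$. We need at most $5^{\ell+1}$ moments, each the trace of a product of at most $\ell$ of the operators $P_1$ and $H_c$. Split such a product into two halves of length at most $q$. Multiply out each half in the Pauli basis, one factor at a time, merging equal strings in a trie. The trace is then a sum over the strings common to both halves.

A product of fewer than $q$ factors involves at most $\sum_{j<q}\binom mj\le e^q(m/q)^{q-1}$ strings, and each is multiplied by at most $m$ terms. Formula \eqref{eq:mc} converts the moments to cumulants in time $C^\ell$. So Steps~1 and~2 cost at most
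\begin{equation}\label{eq:cost}
n(Cm/\ell)^{\ell/2}\le C^\ell\,n\,\delta^{-2/p}\eta^{-2},
\end{equation}
where we used $\eta_{\ell-2}>\eta$.

In Step~3, apply the four Taylor polynomials to $\ket\varnothing$ from right to left. The operator $T_{c,\ell}$ only prepends $c$ or deletes a prefix. Thus only the words $c_1^{h_1}c_2^{h_2}c_3^{h_3}c_4^{h_4}$ with $0\le h_j\le M$ appear, and we store them by their exponents. Each has at most $\ell+2$ images, so the $4M$ applications and the readout cost $\Os(C^\ell M^5)$.

Finally, $\eta^{-2}=\Os(\Lambda^5/\varepsilon^2)$ and $M^5=\Os(n\Lambda^5/\varepsilon)$. By \eqref{eq:ell}, $C^\ell=\Os((1/\varepsilon)^{\Os(1/\log m)})$. Since $2/p\le\alpha$, this proves \eqref{eq:time}.
\end{proof}

\part{Deferred proofs}\label{part:tech}

We now prove the counting lemma and the exponential moment bound. The last appendix derives Table~\ref{tab} and is not needed for Theorem~\ref{thm:main}.

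\section{Counting balanced words}\label{app:count}

Fix the multiplicities $r_1,\dots,r_b\ge4$ of the letters. There are at most $2^N$ choices, and after relabeling we may assume $r_1\le\dots\le r_b$. We fill $N$ empty positions by placing all copies of the letter $1$, then all copies of the letter $2$, and so on.

Suppose that the letters $1,\dots,j$ have been placed. The \emph{type} of a position $x\in[N]$, filled or not, is the vector $v(x)\in\mathbb F_2^j$ whose $i$-th coordinate is the parity of the number of $i$'s in positions $1,\dots,x$. The positions of type $v$ form the \emph{class} $\Gamma_v$.

The next letter has multiplicity $r=r_{j+1}$. It has an even number of inversions with each earlier letter exactly when its positions $x_1<\dots<x_r$ satisfy
\begin{equation}\label{eq:adm}
v(x_1)+\dots+v(x_r)=0 .
\end{equation}
We first count solutions at the level of types, and then at the level of positions.

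\begin{lemma}[Quadruples of types]\label{lem:energy}
For every $v_0\in\mathbb F_2^j$,
\[
\sum_{v_1+v_2+v_3+v_4=v_0}\ \prod_{h=1}^4|\Gamma_{v_h}|^{1/2}\le(3r)^4N^2 .
\]
\end{lemma}
\begin{proof}
Consider any set of nonzero types that occur, and let $\rho$ be its rank. Its span projects injectively onto some $\rho$ coordinates. As $x$ increases, these coordinates of $v(x)$ start from zero and change at most $r\rho$ times, since each placed letter occurs at most $r$ times. So the set has at most $r\rho$ elements.

List the nonzero types that occur by decreasing class size, and keep each one that is linearly independent of those already kept. By the rank bound, at least a fraction $1/r$ of every initial segment is kept. The kept types therefore carry at least a fraction $1/r$ of the total class size in the list. Remove them and repeat. This splits the nonzero types into linearly independent sets $I_0,I_1,\dots$ with $\sum_{v\in I_k}|\Gamma_v|\le(1-1/r)^kN$.

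Let $f(y)=\sum_v|\Gamma_v|^{1/2}(-1)^{v\cdot y}$, with $y$ uniform in $\mathbb F_2^j$. The sum in the lemma equals $\E[f(y)^4(-1)^{v_0\cdot y}]\le\|f\|_4^4$. For $v\in I_k$, the characters $\epsilon_v=(-1)^{v\cdot y}$ are independent uniform signs, so $\E(\sum_v\lambda_v\epsilon_v)^4\le3(\sum_v\lambda_v^2)^2$ for real $\lambda_v$. Treating $v=0$ separately, the triangle inequality gives
\[
\|f\|_4\le\sqrt N+3^{1/4}\sqrt N\sum_{k\ge0}(1-1/r)^{k/2}\le(1+2\cdot3^{1/4}r)\sqrt N\le3r\sqrt N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Give a partial filling the weight
\[
\Phi=\prod_{v:\,\Gamma_v\ne\emptyset}(4|\Gamma_v|)^{-6}.
\]
Since $4k\le4^k$ for integers $k\ge1$, we always have $4^{-6N}\le\Phi\le1$. Let $\Phi'$ be the weight after the next letter is placed. We will show that
\begin{equation}\label{eq:step}
\sum_{\text{placements satisfying \eqref{eq:adm}}}\Phi'\le32(3r)^4N^{r-2}\,\Phi .
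\end{equation}
Iterating \eqref{eq:step} bounds the number of balanced words with the given multiplicities by
\[
4^{6N}\prod_{j=1}^b32(3r_j)^4N^{r_j-2}\le C^NN^{N-2b},
\]
which proves the lemma.

\emph{Large splits have small weight.} The new coordinate of the type splits each class into two parts, one of which may be empty. A split into sizes $1\le k\le k'$ multiplies the weight by
\[
\Big(\frac{k+k'}{4kk'}\Big)^6\le(2k)^{-6}\le(1+k)^{-6}.
\]
Let $s\ge0$ be the maximum, over all classes, of the size of the smaller part. Then $\Phi'\le(1+s)^{-6}\Phi$.

\emph{Small splits leave few choices.} Fix $x_5,\dots,x_r$, in at most $N^{r-4}$ ways. Put $x_0=1$, and put $x_5=N+1$ if $r=4$. Fix also $s$ and the old types $v_h=v(x_h)$ for $1\le h\le4$. We count the possible $x_1,\dots,x_4$.

The new coordinate is constant on each of $[x_{h-1},x_h)$ and $[x_h,x_{h+1})$, with opposite values. So one of these two intervals contains at most $s$ elements of $\Gamma_{v_h}$. Draw an arrow from $h$ to $h-1$ or to $h+1$ accordingly. There are $16$ arrow patterns. Since $x_h\in\Gamma_{v_h}$, knowing the position at the head of its arrow leaves at most $1+s$ choices for $x_h$.

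Following the arrows leads to $0$, to $5$, or to a pair $h,h+1$ that point at each other. Such pairs are disjoint. In each pair, choose directly the position whose class is smaller, in at most $(|\Gamma_{v_h}||\Gamma_{v_{h+1}}|)^{1/2}$ ways. Then choose the other positions by going backwards along the arrows. The number of placements is at most
\[
16(1+s)^4\prod_{h=1}^4|\Gamma_{v_h}|^{1/2}.
\]

Multiply this by $(1+s)^{-6}$ and sum over $s$, using $\sum_{s\ge0}(1+s)^{-2}<2$. Then sum over $v_1,\dots,v_4$, whose sum is fixed by \eqref{eq:adm}. Lemma~\ref{lem:energy} gives \eqref{eq:step}.
\end{proof}

\section{An exponential moment bound}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $W$ be the $m\times m$ matrix with zero diagonal and $W_{ij}=\langle P_i,P_j\rangle$ for $i\ne j$. For fixed $q$, expand $\Tr W^{2q}$ over closed walks. A walk that uses every edge an even number of times visits at most $q+1$ vertices, and Lemma~\ref{lem:bias} applies to every other walk. So $\E\Tr W^{2q}=\Os_q(m^{q+1})$. Taking $q=\lceil3d\rceil+6$, Markov's inequality gives $\|W\|\le m^{2/3}$ except with probability $\delta/8$. Fix Pauli strings with this property.

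We now follow \cite{bknpw}. Equip the matrix-valued functions of the signs $J$ with the inner product $(\phi,\psi)=\E_J\tau(\phi^\dagger\psi)$. For $V\subseteq[m]$, write $J^V=\prod_{i\in V}J_i$. For a constant matrix $Y$, let $D_i(J^VY)=J^{V\setminus\{i\}}P_iY$ if $i\in V$, and $0$ otherwise. Left multiplication by $H$ is then $D+D^\dagger$, where $D=m^{-1/2}\sum_iD_i$.

We have $\|D_i\|\le1$ and $D_iD_j^\dagger=W_{ij}D_j^\dagger D_i$ for $i\ne j$. If $\psi$ has degree at most $k$ in $J$, then $\sum_i\|D_i\psi\|^2\le k\|\psi\|^2$, and hence
\[
\|D^\dagger\psi\|^2\le\|\psi\|^2+\frac1m\sum_{i,j}W_{ij}(D_j\psi,D_i\psi)\le(1+km^{-1/3})\|\psi\|^2 .
\]
The same bound holds for $\|D\psi\|^2=(D^\dagger D\psi,\psi)$, by applying this one to $D\psi$. Acting $k$ times on the constant function $\I$ gives
\[
\E_J\tau(H^{2k})\le4^k(1+km^{-1/3})^k\le8^k(1+k^km^{-k/3}).
\]
Since $e^{\theta|x|}\le2\cosh\theta x$ and $(2k)!\ge k!\,k^k$,
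\[
\E_J\tau(e^{\theta|H|})\le2e^{3\theta}+2e^{8\theta^2m^{-1/3}}\le4e^{8\theta}.
\]
Markov's inequality, with failure probability $\delta/8$, completes the proof.
\end{proof}

\section{Sharper polynomial factors}\label{app:degrees}

\begin{proposition}
For a single observable, Theorem~\ref{thm:main} holds with $g$ as in Table~\ref{tab}.
\end{proposition}
\begin{proof}
The third row is Theorem~\ref{thm:main} at $t=0$. In the other rows $U=\I$, and the colors $c_j$ with $z_j\ne0$ are distinct. We first check that Step~3 costs at most a constant times $n$ plus the bound \eqref{eq:cost}.

For $\ell\ge4$, this follows from $M^5\le m^2$. For $\ell=2$, the three rightmost polynomials can be applied in time $\Os(M^4)$. The last one can be paired with the result in the same time, because
\[
\bra\varnothing T_{c,2}^k\ket{\mathbf e}=\bra\varnothing S_c^k\ket{c^{|\mathbf e|}}\prod_x\kappa[H_c,H_{e_x}] .
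\]
This suffices, as $M^4\le nm$. For $\ell=0$, the operator $S_c$ deletes only the color $c$. So $\hat F_0$ is a product of at most four Catalan sums, which take time $\Os(M)=\Os(n)$.

Thus $g$ may be taken to be $(\varepsilon/\eta)^2$, which gives the last row.

For the first two rows there is a single exponential $e^{zH}$, and we use a contour integral from \cite{dks}. Let $\kappa_k$ be the $k$-th free cumulant of $H$, and put $R_\ell(u)=u^{-1}+u+\sum_{4\le k\le\ell}\kappa_ku^{k-1}$. By the cycle lemma, a sequence of integers that are at most $1$ and sum to $1$ has exactly one rotation whose partial sums are all positive. So on $\Es$, the quantity $(k+1)\bra\varnothing T_{\I,\ell}^k\ket\varnothing$ is the coefficient of $u^{-1}$ in $R_\ell(u)^{k+1}$. For $z\ne0$, it follows that
\[
F_\ell=\frac1{2\pi iz}\oint_{|u|=1}e^{zR_\ell(u)}\,du .
\]
On the unit circle, $|R_L-R_\ell|\le\Ks_\ell$, and both functions are within $\Ks_0\le1/\Lambda$ of $2\operatorname{Re}u$. Therefore
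\[
|F_L-F_\ell|\le\frac{e\,\Ks_\ell}{2\pi}\int_0^{2\pi}e^{-2\beta\cos\phi}\,d\phi\le\frac{C\Ks_\ell\,e^{2\beta}}{\sqrt{1+\beta}}\le C(1+\beta)\Ks_\ell\,\zeta .
\]
Using this in Lemma~\ref{lem:trunc} allows the choice $\eta=\varepsilon/(C_2(1+\beta))$. Hence $g=(1+\beta)^2$, with $\beta=0$ for the spectral amplitude.
\end{proof}

\end{document}
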